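\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\htheta}{\widehat{\boldsymbol{\theta}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\lreg}{\lambda_{\mathrm{reg}}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\LCB}{\mathrm{LCB}}
\newcommand{\wt}{\widetilde}

\title{One Sum Suffices: A Short Regret Proof\\ for Lazy Graph-LinUCB}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  A lazy bandit algorithm acts on outdated confidence widths, and the usual
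  analysis compares them with the current widths round by round. We show that
  Lazy Graph-LinUCB, the algorithm of Cortes, Mansour and Mohri for $k$ linear
  objectives with movement costs, needs no such comparison. An entire epoch is
  one rank-one update, so the outdated widths telescope by themselves, and the
  resulting sum bounds both the prediction regret and the number of moves. This
  gives a short, self-contained proof of their main guarantee,
  $\wt O(\sqrt T \sum_i d_i + \lambda k^2 d_{\max} \log T)$, and closes a gap in
  the original argument for $k > 1$. The confidence bound is proved as well:
  Ville's inequality is the only result we import.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A learner that tunes a deployed system has to explore, yet it pays for every
change of configuration. \citet*{cmm} study this tension for $k$ criteria, where
criterion $i$ has a linear loss of dimension $d_i$ and moving costs $\lambda$
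per unit of distance. Their algorithm, \textsc{LazyGraphLinUCB}, holds its state
until one of $k$ covariance determinants doubles. Their main result (Theorem~4
of that paper) bounds its regret over $T$ rounds, movement included, by
\begin{equation}
  \label{eq:target}
  \wt O\Big( \sqrt T \sum_{i=1}^k d_i + \lambda k^2 d_{\max} \log T \Big),
  \qquad d_{\max} = \max_i d_i .
\end{equation}

The simplest complete route to \eqref{eq:target} that we know in the literature
applies the rare-switching analysis of \citet{aps} to each criterion. After
establishing confidence ellipsoids, it uses three further arguments: a matrix
inequality compares stale widths with current ones, the elliptical potential
lemma sums the current widths, and a doubling argument counts the updates.

\textbf{Contributions.} We replace these three arguments with one. For the
covariance matrix, playing a feature vector $x$ for $n$ rounds is the same as
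playing $\sqrt n\, x$ once, and if time is measured in epochs, no width is
stale. One telescoping product then controls both parts of the regret
(Lemma~\ref{lem:budget}). The current widths never enter the proof, and neither
does the identity of the criterion that ends an epoch. We also prove the
confidence bound, by a known mixture argument (Lemma~\ref{lem:conf}), so that no
part of the difficulty is left in a citation. The algorithm, the model and the
rate are those of \citet{cmm}. Our statement makes explicit the failure
probability and the cost of a poor initial state, and an example shows that both
need attention.

Section~\ref{sec:related} identifies the ideas we borrow, and
Section~\ref{sec:setup} fixes the model. Section~\ref{sec:algorithm} contains
the algorithm and the whole proof. The example is in
Section~\ref{sec:limitations}.

\section{Related Work}
\label{sec:related}

\textbf{The original analysis.} \citet{cmm} cite the confidence bound, count the
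updates triggered by each criterion, and bound the sum of squared widths in an
epoch by a constant. For criterion $i$, they then sum over $\wt O(d_i)$ epochs,
the number of updates that $i$ triggers. However, their per-epoch lemma assumes
a constant state, and the state can change whenever \emph{any} criterion
triggers. Using the full count $\wt O(\sum_j d_j)$ in that step loses a factor
$\sqrt k$ when the dimensions are equal. We take the rank-one identity
\eqref{eq:rank-one} from their per-epoch lemma. Their asynchronous analysis also
bounds an epoch's squared widths by a log-determinant increment. In both places
they round the increment up to a constant. We keep it and let it telescope,
which removes the need to count epochs per criterion.

\textbf{Rare switching.} The determinant trigger and its standard analysis are
due to \citet[Theorem~4 and Lemmas~10--12]{aps}. Their comparison of stale and
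current widths remains the usual tool; see \citet{zhou-a} and
\citet[Lemma~B.6]{deb}. \citet{cal20} end a batch when its stale squared widths
add up to a constant, and \citet[Appendix~A]{zhou-b} studies a related trace
criterion. Closest to our viewpoint, \citet{cal22} repeat one action per epoch
and merge the repetitions into a weighted observation to speed up computation.
These analyses also pass from stale widths to current ones. Merging repeated
actions and charging switches to squared widths are ideas from this line of
work. The product in Lemma~\ref{lem:budget} is the classical potential
computation \citep{dhk, aps}. Our contribution is the observation that, when it
is carried out on epochs, it makes the other steps unnecessary.

\textbf{Confidence sets.} The method of mixtures goes back to \citet{rs}; see
also \citet{pls}. \citet{aps} apply it to the noise sum and treat the bias of
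ridge regression separately. We use the more direct form that mixes the
likelihood ratio, as in \citet{kirschner}; see also \citet{flynn}. We claim no
novelty for this step.

\section{Problem Setup}
\label{sec:setup}

\textbf{Losses.} At round $t$ the learner plays $\bs_t \in [0,1]^k$ and, for
each criterion $i \in [k]$, observes
\[
  \ell_{t,i} = \langle \phi_i(\bs_t), \btheta_i^* \rangle + \eta_{t,i}.
\]
The feature map $\phi_i \colon [0,1]^k \to \Rset^{d_i}$ is known and satisfies
$\|\phi_i(\bs)\|_2 \le 1$. The parameter is unknown, with
$\|\btheta_i^*\|_2 \le B_i$. A dependency graph specifies which coordinates
$\phi_i$ may read, but the proof does not use it. For a filtration $(\cF_t)$,
the state $\bs_t$ is $\cF_{t-1}$-measurable, the noise $\eta_{t,i}$ is
$\cF_t$-measurable, and for some $\sigma > 0$,
\begin{equation}
  \label{eq:noise}
  \mathbb{E}\big[ e^{a \eta_{t,i}} \mid \cF_{t-1} \big] \le e^{a^2\sigma^2/2}
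  \qquad \text{for all } a \in \Rset .
\end{equation}
The noise may be correlated across criteria.

\textbf{Regret.} Let
$L(\bs) = \sum_i \langle \phi_i(\bs), \btheta_i^* \rangle$, let $\bs^*$ minimize
$L$, and let $\bs_0$ be the learner's initial state. The regret is
\[
  \Reg_T = \sum_{t=1}^T \big( L(\bs_t) - L(\bs^*) \big)
  + \lambda \sum_{t=1}^T \|\bs_t - \bs_{t-1}\|_1 .
\]

\textbf{Notation.} We write $\|x\|_{\bV}^2 = x^\top \bV x$, and logarithms are
natural. The symbol $\wt O$ hides logarithmic factors and treats $\sigma$, the
bounds $B_i$ and the regularization parameter as constants. Minimizers are
assumed to exist and to be selected measurably.

\section{Algorithm: Lazy Graph-LinUCB}
\label{sec:algorithm}

\subsection{Algorithm Description}

Fix $\lreg \ge 1$ and $\varepsilon \in (0,1)$, and put
$\gamma_t = \log(1 + t/\lreg)$. After $t \ge 0$ rounds, criterion $i$ has
covariance matrix, estimate and radius
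\begin{gather*}
  \bV_{t,i} = \lreg \bI + \sum_{r=1}^t \phi_i(\bs_r)\phi_i(\bs_r)^\top,
  \qquad
  \htheta_{t,i} = \bV_{t,i}^{-1} \sum_{r=1}^t \ell_{r,i}\, \phi_i(\bs_r), \\
  \beta_{t,i} = \sigma \sqrt{d_i \big(\gamma_t + \log(1/\varepsilon)\big)}
  + \sqrt{\lreg}\, B_i .
\end{gather*}
These are the radii of \citet{cmm}, who write $\delta$ for $\varepsilon$ and
take $B_i = \|\btheta_i^*\|_2$. The optimistic score is
\[
  \LCB_t(\bs) = \sum_{i=1}^k \Big( \langle \phi_i(\bs), \htheta_{t,i} \rangle
  - \beta_{t,i} \|\phi_i(\bs)\|_{\bV_{t,i}^{-1}} \Big).
\]
The algorithm starts with $\bs_1 = \bs_0$ and $\tau = 0$. After round $t$, it
tests whether $\det \bV_{t,i} > 2 \det \bV_{\tau,i}$ for some $i$. If so, it
\emph{updates}: it sets $\tau = t$ and takes $\bs_{t+1}$ to be a minimizer of
$\LCB_t$. Otherwise $\bs_{t+1} = \bs_t$.

\subsection{Theoretical Analysis}

The proof has one probabilistic lemma and one deterministic lemma. Both use the
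bound
\begin{equation}
  \label{eq:det}
  \det \bV_{t,i} \,/ \det \bV_{0,i} \le e^{d_i \gamma_t},
\end{equation}
which holds because every eigenvalue of $\bV_{t,i}$ is at most $\lreg + t$.

\subsubsection{Key Lemmas}

\textbf{Confidence Sets.} The inequality of \citet{ville} states that a
nonnegative supermartingale $(W_t)$ with deterministic $W_0 > 0$ satisfies
$\mathbb{P}[\sup_t W_t \ge W_0/\alpha] \le \alpha$ for every $\alpha > 0$.

\begin{lemma}[Confidence Bound]
  \label{lem:conf}
  With probability at least $1 - \sum_i \varepsilon^{d_i/2}$, we have
  $\|\htheta_{t,i} - \btheta_i^*\|_{\bV_{t,i}} \le \beta_{t,i}$ for all
  $t \ge 0$ and $i \in [k]$.
\end{lemma}

\begin{proof}
  Fix $i$ and drop it from the notation. Let $x_t = \phi(\bs_t)$ and
  $b_t = \bV_t(\htheta_t - \btheta^*)$, so that $b_t = b_{t-1} + \eta_t x_t$.
  Completing the square gives
  \[
    W_t := \int_{\Rset^d} \exp\Big( \frac{\langle v, b_t \rangle}{\sigma}
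    - \frac{\|v\|_{\bV_t}^2}{2} \Big)\, dv
    = \frac{(2\pi)^{d/2}}{\sqrt{\det \bV_t}}
    \exp\Big( \frac{\|\htheta_t - \btheta^*\|_{\bV_t}^2}{2\sigma^2} \Big).
  \]
  Round $t$ multiplies the integrand by
  $\exp(\eta_t \langle v, x_t \rangle/\sigma - \langle v, x_t \rangle^2/2)$,
  whose mean given $\cF_{t-1}$ is at most $1$ by \eqref{eq:noise}. Integrating
  over $v$ shows that $(W_t)$ is a supermartingale. Hence, except with
  probability at most $\varepsilon^{d/2}$, we have
  $W_t \le \varepsilon^{-d/2} W_0$ for all $t$. Taking logarithms, and using
  $\htheta_0 = 0$ and \eqref{eq:det}, we obtain
  \[
    \|\htheta_t - \btheta^*\|_{\bV_t}^2
    \le \lreg \|\btheta^*\|_2^2
    + \sigma^2 d \big( \gamma_t + \log(1/\varepsilon) \big)
    \le \beta_t^2 .
  \]
  A union bound over $i$ finishes the proof.
\end{proof}

\textbf{Epochs.} Fix $T$. Let $\tau_1 < \dots < \tau_M$ be the update times
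smaller than $T$, and put $\tau_0 = 0$ and $\tau_{M+1} = T$. For
$0 \le j \le M$, epoch $j$ consists of the $n_j = \tau_{j+1} - \tau_j$ rounds
after $\tau_j$, all played at one state $\bz_j$. For criterion $i$, define the
\emph{width} and the \emph{mass} of this epoch by
\[
  w_{j,i} = \|\phi_i(\bz_j)\|_{\bV_{\tau_j,i}^{-1}},
  \qquad u_{j,i} = n_j w_{j,i}^2 .
\]
Since $\lreg \ge 1$, we have $w_{j,i} \le 1$.

\begin{lemma}[Total Mass]
  \label{lem:budget}
  Every mass is at most $2$, and every epoch $j < M$ has $u_{j,i} > 1$ for some
  $i$. Moreover, for every $i$,
  \begin{equation}
    \label{eq:budget}
    \sum_{j=0}^M u_{j,i} \le 2 d_i \gamma_T .
  \end{equation}
\end{lemma}

\begin{proof}
  The first $m \le n_j$ rounds of epoch $j$ add
  $m\, \phi_i(\bz_j)\phi_i(\bz_j)^\top$ to $\bV_{\tau_j,i}$. Applying
  $\det(\bI + m\, yy^\top) = 1 + m\|y\|_2^2$ to
  $y = \bV_{\tau_j,i}^{-1/2}\phi_i(\bz_j)$ gives
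  \begin{equation}
    \label{eq:rank-one}
    \det \bV_{\tau_j + m, i} = (1 + m w_{j,i}^2) \det \bV_{\tau_j,i}.
  \end{equation}
  The update test therefore asks whether $m w_{j,i}^2 > 1$ for some $i$. This
  is true at $m = n_j$ when $j < M$. It is false at $m = n_j - 1$ in every
  epoch, so $u_{j,i} \le 1 + w_{j,i}^2 \le 2$. On $[0,2]$ we have
  $e^{u/2} \le 1 + u$, by convexity and $e \le 3$. Thus \eqref{eq:rank-one} and
  \eqref{eq:det} give
  \[
    \exp\Big( \frac12 \sum_{j=0}^M u_{j,i} \Big)
    \le \prod_{j=0}^M (1 + u_{j,i})
    = \frac{\det \bV_{T,i}}{\det \bV_{0,i}}
    \le e^{d_i \gamma_T}. \qedhere
  \]
\end{proof}

\subsubsection{Main Regret Guarantee}

\begin{theorem}[Regret of Lazy Graph-LinUCB]
  \label{th:main}
  Suppose that $\bs_0$ minimizes $\LCB_0$. With probability at least
  $1 - \sum_i \varepsilon^{d_i/2}$, for all $T \ge 1$,
  \begin{equation}
    \label{eq:main}
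    \Reg_T \le \sum_{i=1}^k \beta_{T,i} \sqrt{8 T d_i \gamma_T}
    + 2 \lambda k \gamma_T \sum_{i=1}^k d_i .
  \end{equation}
  In particular, for $\delta \in (0,1)$ and $\varepsilon = (\delta/k)^2$, with
  probability at least $1 - \delta$,
  \[
    \Reg_T \le \wt O\Big( \sqrt T \sum_{i=1}^k d_i
    + \lambda k^2 d_{\max} \log T \Big).
  \]
  For any other initial state with $\rho = \max_i \|\phi_i(\bs_0)\|_2 > 0$, the
  same bounds hold after adding $R_0 = 4 \lreg \rho^{-2} \sum_i B_i$, which does
  not depend on $T$.
\end{theorem}

\begin{proof}
  We work on the event of Lemma~\ref{lem:conf} and charge both parts of the
  regret to \eqref{eq:budget}.

  \textbf{1. Movement Regret.} Each update costs at most $\lambda k$ and closes
  an epoch in which some mass exceeds $1$. The total cost is therefore at most
  \[
    \lambda k M \le \lambda k \sum_{i,j} u_{j,i}
    \le 2 \lambda k \gamma_T \sum_i d_i .
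  \]

  \textbf{2. Prediction Regret.} By Cauchy--Schwarz,
  $|\langle \phi_i(\bs), \htheta_{t,i} - \btheta_i^* \rangle|
  \le \beta_{t,i} \|\phi_i(\bs)\|_{\bV_{t,i}^{-1}}$ for all $\bs$, $t$ and $i$.
  Since $\bz_j$ minimizes $\LCB_{\tau_j}$ and the radii increase with $t$,
  \[
    L(\bz_j) - 2 \sum_i \beta_{T,i} w_{j,i}
    \le \LCB_{\tau_j}(\bz_j) \le \LCB_{\tau_j}(\bs^*) \le L(\bs^*).
  \]
  Multiply by $n_j$ and sum over epochs. Cauchy--Schwarz, with
  $\sum_j n_j = T$ and \eqref{eq:budget}, gives
  \[
    \sum_j n_j \big( L(\bz_j) - L(\bs^*) \big)
    \le 2 \sum_i \beta_{T,i} \sum_j \sqrt{n_j u_{j,i}}
    \le 2 \sum_i \beta_{T,i} \sqrt{T \cdot 2 d_i \gamma_T}.
  \]
  This proves \eqref{eq:main}. The second bound follows from
  $\beta_{T,i} = \wt O(\sqrt{d_i})$, $\sum_i d_i \le k d_{\max}$ and
  $\sum_i \varepsilon^{d_i/2} \le k \sqrt\varepsilon = \delta$.

  \textbf{3. Other Initial States.} The choice of $\bs_0$ was used only for the
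  prediction regret of epoch $0$. That epoch has
  $n_0 \rho^2/\lreg = \max_i u_{0,i} \le 2$, and each of its rounds loses at
  most $2 \sum_i B_i$. It therefore contributes at most $R_0$.
\end{proof}

For the quadratic basis of \citet{cmm}, normalized by $d_i^{-1/2}$, the constant
feature gives $\rho^{-2} \le \min_i d_i$ at every state. Then
$R_0 = O(\sum_i d_i)$, which \eqref{eq:target} absorbs.

\textbf{Comparison to the Standard Analysis.} Table~\ref{tab:compare} lists the
steps that are saved. The proof also explains why synchronization does not hurt
the prediction bound: other criteria may cut the horizon into many epochs, but
the total mass of criterion $i$ stays below $2 d_i \gamma_T$.

\begin{table}[ht]
  \centering
  \caption{\textbf{The deterministic part of the two proofs.} Both proofs also
    use a confidence bound, optimism and Cauchy--Schwarz.}
  \label{tab:compare}
  \vspace{0.1cm}
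  \small
  \begin{tabular}{lll}
    \toprule
    \textbf{Task} & \textbf{\citet{aps}} & \textbf{This paper} \\
    \midrule
    Compare stale and current widths & matrix inequality (Lemma 12)
      & not needed \\
    Sum the squared widths & potential over rounds (Lemmas 10, 11)
      & the sum \eqref{eq:budget} \\
    Count the updates & separate doubling argument & the same sum \\
    \bottomrule
  \end{tabular}
\end{table}

\section{Limitations}
\label{sec:limitations}

\citet{cmm} allow an arbitrary initial state, and they assign failure
probability $\varepsilon$ to the radii above. Neither can be taken literally,
which is why Theorem~\ref{th:main} is more specific on these two points. To see
this, let $k = d_1 = 1$, $\phi(s) = s$, $\theta^* = -1$ and
$\sigma = \lreg = B_1 = 1$, with independent standard Gaussian noise. The state
$0$ loses $1$ per round and leaves the determinant unchanged, so the algorithm
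never leaves it.

First, \emph{the initial state}. From $s_0 = 0$ the regret is $T$. From
$s_0 = \rho > 0$, identity \eqref{eq:rank-one} shows that the first epoch alone
costs at least $(1 - \rho) \min(T, \rho^{-2})$. Thus the condition $\rho > 0$
and the dependence of $R_0$ on $\rho$ are both necessary.

Second, \emph{the failure probability}. From the optimistic start $s_0 = 1$, the
first update follows round $2$, and
$\LCB_2(s) = s\,(\eta_1 + \eta_2 - 2 - \sqrt3\, \beta_2)/3$ with
$\beta_2 = 1 + \sqrt{\log(3/\varepsilon)}$. Since $\eta_1 + \eta_2$ is Gaussian
with variance $2$, the slope is positive with probability
$\varepsilon^{3/4 + o(1)}$ as $\varepsilon \to 0$. In that case the algorithm
moves to $0$ and its regret is linear. For small $\varepsilon$ this probability
exceeds $\varepsilon$, so the input must in general be smaller than the target
level $\delta$. Our choice $\varepsilon = (\delta/k)^2$ affects only logarithmic
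factors.

Finally, our argument uses the fact that the state is constant during an epoch.
It does not address the asynchronous variant of \citet{cmm} or their other
extensions.

\section{Conclusion}
\label{sec:conclusion}

The regret bound of \textsc{LazyGraphLinUCB} follows from one Gaussian integral
and one telescoping product. Measuring time in epochs removes the comparison of
stale and current widths, and a single sum then pays for both prediction and
movement, for any number of criteria.

\end{document}
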